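# Accuracy of Amplitude-Encoded Quantum Classifiers at the Loss Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplitude encoding can send different classes of data to nearly the same average state, and the cross-entropy loss of a quantum classifier then stays near its value for random guessing. This loss barrier leaves open what the trained classifier predicts. We study that question for the global minimizers of the loss. We first show that the readout has a critical gain, equal to the number of classes. Below it, every minimizer can be reduced to chance accuracy on data that the model could classify perfectly. For two Gaussian classes in dimension $d$, we then find the exact limits of the training and prediction accuracies with $M$ samples, where $d\ln^3 d\le M=O(d^2)$. When $M=o(d^2)$, two commuting Pauli observables give accuracy tending to one at every fixed positive signal-to-noise ratio, although the loss tends to $\ln 2$. With the observables $Z$ and $X$, enlarging the training set by a constant factor can take the prediction accuracy from one to one half.

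## I. Introduction

A variational quantum classifier encodes its input in a quantum state, applies a trainable circuit, and compares the expectation values of a few observables [1]. Much of the theory of these models concerns their trainability [2] and their generalization [3, 4].

The encoding imposes limits of its own. For a linear loss, the best classifier is the Helstrom measurement of the two class-averaged states, and its loss is set by their trace distance [5, 6]. Deep angle encodings drive these states together [7]. Wang, Wang, Qi and Wu [8] showed that amplitude encoding does so too under simple assumptions on the data. They called the resulting lower bound on the cross-entropy a *loss barrier*, and took it to imply poor accuracy. In simulations with the observables $Z$ and $X$, they also reported that performance can deteriorate as the training set grows.

However, the predicted label depends only on the order of the scores, while the loss also depends on their size. This raises a question: *at the loss barrier, which labels does the minimizer of the loss assign, and can more data make them worse?*

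Several related effects are known. Bounded scores keep the softmax loss away from zero [9]. Minimizers of convex surrogate losses can classify badly [10], and their error can be smallest at a finite sample size, an effect called dipping [11]. Non-monotone risk curves occur in quantum linear regression [12]. Sharp asymptotics with order $d^2$ samples have been obtained for regression with quadratic networks [13, 14]. To our knowledge, the accuracy of the cross-entropy minimizer in the model of Ref. [8] has not been determined.

In this work we prove three results. The first identifies a critical gain of the readout, for any number of classes. The second gives exact learning curves for Gaussian classes whose average states are close to maximally mixed. The third shows that, at the barrier, the trained classifier can be asymptotically perfect, and that below the critical gain more data can turn it into a constant predictor.

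Section II fixes the model, Sec. III states the results, and Sec. IV concludes. All proofs are in the appendices.

## II. Preliminary and Framework

### A. Amplitude encoding

A nonzero feature vector $x\in\mathbb R^d$, with $d=2^n$, is encoded as
$$\rho(x)=xx^\top/\|x\|^2 .$$
We write $\mathbb E_k$ for the average over class $k$, and $\rho_k=\mathbb E_k\,\rho(x)$.

### B. Quantum classifier

For $K\ge2$ classes, fix observables $H_k=\gamma P_k$, where $\gamma>0$ and $P_1,\dots,P_K$ are distinct non-identity Pauli strings. Ref. [8] has $\gamma=1$. We define the *gain* of the readout as
$$\beta=\max_{k,l}\|H_k-H_l\|,$$
where $\|\cdot\|$ is the operator norm. For $K=2$ and $\gamma=1$, the gain is $\sqrt2$ if the strings anticommute and $2$ if they commute.

To exclude failures of the ansatz, we allow every unitary on the data and on ancillas. The scores are then
$$h_k(x)=\operatorname{Tr}[H_k\,\mathcal E(\rho(x))],$$
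where $\mathcal E$ ranges over the compact convex set of channels into the readout register. The predicted label is $\arg\max_k h_k(x)$. An ancilla in $|0\rangle$ amounts to padding $x$ with zeros, and one in $|+\rangle$ to listing each feature twice. The model thus lies within the framework of Ref. [8].

For $K=2$ we label the classes $y=\pm1$ and put $h=h_1-h_2$. The attainable functions are exactly
$$h(x)=\operatorname{Tr}[H\rho(x)],\qquad H\text{ real symmetric},\quad\|H\|\le\beta. \tag{1}$$
To attain a given $H$, measure $(I\pm H/\beta)/2$ and prepare an eigenvector of $H_1-H_2$ with eigenvalue $\pm\beta$.

### C. Learning framework

The classes have equal weights, and the loss is
$$\mathcal L=\frac1K\sum_{k=1}^K\mathbb E_k\Big[\ln\sum_{l=1}^K e^{h_l(x)}-h_k(x)\Big]. \tag{2}$$
Averaging over a balanced training set $S$ gives the training loss $\mathcal L_S$. Averaging over the class distributions gives the prediction loss $\mathcal L_{\mathcal D}$. The corresponding fractions of correct labels are the training accuracy $\mathrm{acc}_S$ and the prediction accuracy $\mathrm{acc}_{\mathcal D}$. A *minimizer* always means a global minimizer. As in Ref. [8], scores are exact expectation values.

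## III. Main Results

We locate the critical gain in Subsec. A and compute the learning curves in Subsec. B. In Subsec. C we determine when more data is harmful.

### A. Critical gain

Since the classes have equal weights, one might expect that minimizing the loss cannot assign all of them the same label. This depends on the gain.

**Theorem 1.**

*(a) Suppose $\beta<K$. There is a balanced dataset of positive feature vectors in $\mathbb R^2$ that some circuit classifies perfectly, but on which every minimizer of (2) assigns label 1 to all samples of classes $2,\dots,K$.*

*(b) Suppose $\beta\ge K$, the $P_k$ commute, and every sign pattern occurs as a joint eigenvalue, as it does for $Z_1,\dots,Z_K$. Take any dataset or class distributions whose states $\rho_k$ are not all equal. Then every minimizer satisfies*
$$\sum_{k\ne j}\mathbb E_k[h_k-h_j]>0\qquad\text{for every }j. \tag{3}$$
*In particular, no label is assigned to all samples of the other classes.*

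For $K=2$, Eq. (3) says that both class-averaged states are classified correctly. Unscaled Pauli observables have $\beta\le2$. Two commuting strings are therefore exactly critical, while two anticommuting strings, and every choice with $K\ge3$, fall under part (a).

The samples in part (a) are two-pixel images $(1\pm c,1\mp c)$ whose small contrast $c$ depends on the class. They satisfy the hypothesis of Proposition 1 of Ref. [8]. The proof is in Appendix A.

### B. Learning curves at the loss barrier

We now take $K=2$ and perturb the maximally mixed scenario of Proposition 2 of Ref. [8]. Class $y=\pm1$ has distribution
$$x\sim\mathcal N(0,\,I+y\eta A),\qquad \operatorname{Tr}A=0,\quad\|A\|\le1, \tag{4}$$
with $A$ real symmetric. We assume that the eigenvalue distribution of $A$ converges, as $d\to\infty$, to a law $\nu$ with a unique median. The training set has $M/2$ independent samples from each class. The gain is fixed, and
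$$d\ln^3d\le M,\qquad \sigma:=\sqrt{d/M},\qquad \frac\eta\sigma\to\lambda\in[0,\infty),\qquad \frac d{\sqrt{2M}}\to\kappa\in(0,\infty]. \tag{5}$$
The trace distance between the two class states tends to zero, so we are at the barrier. For fixed class distributions, the signal-to-noise ratio $\eta/\sigma$ grows as $\sqrt M$.

Let $\nu_\lambda$ be the law $\nu$ scaled by $\lambda$. Let $\mu$ be the free additive convolution of $\nu_\lambda$ with the semicircle law on $[-2,2]$, and let $G(z)=\int(z-t)^{-1}d\mu(t)$. The law $\mu$ has a unique median $m$ (Lemma B.1). Define
$$D=\int|t-m|\,d\mu(t),\qquad g=\int\operatorname{sgn}(t-m)\,\big[t-2\operatorname{Re}G(t+i0)\big]\,d\mu(t).$$
With $\Phi$ the standard normal distribution function, put
$$\Psi(s)=\frac12\Phi\Big(\kappa\Big(s+\frac{2m}\beta\Big)\Big)+\frac12\Phi\Big(\kappa\Big(s-\frac{2m}\beta\Big)\Big). \tag{6}$$

**Theorem 2.** *Under (4) and (5), every minimizer of $\mathcal L_S$ satisfies, in probability,*
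$$\frac{\ln2-\mathcal L_S}\sigma\to\frac{\beta D}2,\qquad \frac{\ln2-\mathcal L_{\mathcal D}}\sigma\to\frac{\beta g}2,$$
$$\mathrm{acc}_S\to\Psi(D),\qquad \mathrm{acc}_{\mathcal D}\to\Psi(g).$$
*When $\kappa=\infty$, a limit $\Psi(s)$ is asserted only if $s\ne\pm2m/\beta$.*

The proof is in Appendix B. It shows that the minimizer is close to $+\beta$ on the upper half of the spectrum of the difference of the empirical class states, and to $-\beta$ on the lower half. The two halves are slightly unequal, and this adds a common offset $2\sigma m$ to all scores. The offset is negligible in the loss, but it has the same order as the gap between the classes.

Setting $\eta=0$ gives $m=0$ and $D=8/(3\pi)$. We obtain an exact law for a training error that rises with the sample size, as discussed in Ref. [8].

**Corollary 1.** *If both classes are standard Gaussian and $d\ln^3d\le M=O(d^2)$, then, in probability,*
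$$\mathcal L_S=\ln2-\Big(\frac{4\beta}{3\pi}+o(1)\Big)\sqrt{\frac dM},\qquad 1-\mathrm{acc}_S=\Phi\Big(-\frac{4\sqrt2}{3\pi}\,\frac d{\sqrt M}\Big)+o(1).$$

For $d\ln^3d\le M\ll d^2$, the loss thus tends to that of random guessing while almost every training label is fitted. The factor $\sqrt d$ in the loss is absent from Theorem 1 of Ref. [8]. The proof there applies Hoeffding's inequality to a unitary that depends on the sample, and we do not use that bound.

The offset can be removed in two ways.

**Proposition 1.** *The accuracy limits in Theorem 2 hold with $2m/\beta$ replaced by $0$ in either of the following cases.*

*(a) The average training score is subtracted from $h$ before its sign is taken.*

*(b) The two Pauli strings anticommute, and the loss is minimized only over unitaries on the $n$ data qubits, with no padding.*

### C. Collapse caused by more data

Let $M=o(d^2)$, so that $\kappa=\infty$, and put
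$$\beta_c(\lambda)=2|m|/g .$$
When $g>0$, Theorem 2 gives $\mathrm{acc}_{\mathcal D}\to1$ if $\beta>\beta_c(\lambda)$. If $\beta<\beta_c(\lambda)$, almost every input receives the same label and $\mathrm{acc}_{\mathcal D}\to\frac12$.

**Theorem 3.** *Suppose $\nu\ne\delta_0$, and let $m_\nu$ be its median.*

*(a) For every $\lambda>0$ we have $|m|<g$, and hence $\beta_c(\lambda)<2$.*

*(b) As $\lambda\to0$, $\beta_c(\lambda)=O(\lambda)$.*

*(c) As $\lambda\to\infty$, both $\beta_c(\lambda)$ and $2|m|/D$ tend to*
$$\frac{2|m_\nu|}{\int|a-m_\nu|\,d\nu(a)} .$$
*This limit equals 2 if an endpoint of the support of $\nu$ carries more than half of its mass.*

The critical gain $2$ of Theorem 1 thus reappears. At or above it, the classifier is asymptotically perfect for every $\lambda>0$. Below it, suitable distributions are classified correctly from small training sets and not from large ones.

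**Corollary 2.** *Let $A$ be diagonal, with a quarter of its diagonal entries equal to $1$ and the others equal to $-1/3$. Let $\eta=d^{-1/4}$ and $M\sim c\,d^{3/2}$, with $c>0$ fixed. There are constants $0<c_0<c_1$ such that the training and prediction accuracies both have the following limits.*

| Observables | $c<c_0$ | $c>c_1$ |
|---|---|---|
| $Z$ and $X$ | $1$ | $1/2$ |
| two commuting Pauli strings | $1$ | $1$ |

*In every case the loss tends to $\ln2$. The limit of $(\ln2-\mathcal L_{\mathcal D})/\eta$ is nondecreasing in $c$.*

This collapse is not overfitting. The training accuracy falls too, and the prediction loss does not worsen to leading order. By Proposition 1(b), it is the freedom provided by ancillas or padding that permits the collapse for these data.

The proofs are in Appendix C. The main step shows that the monotone map carrying $\mu$ to the semicircle law is a contraction. This is a free analogue of a classical gradient estimate for Gaussian smoothing [16].

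## IV. Conclusion

A loss barrier does not determine accuracy. With the same encoding and the same data, the minimizer of the loss can be asymptotically perfect or asymptotically constant, depending on whether two readout observables commute. The barrier still has a cost: the scores in Theorem 2 have size $\sqrt{d/M}$, so resolving them by repeated measurement takes order $M/d$ shots.

Our learning curves concern Gaussian data and global minimizers. We have not shown that the same mechanism is responsible for the EuroSAT results of Ref. [8]. This could be tested by subtracting the average training score, or by replacing $X$ with an observable that commutes with $Z$.

## References

[1] M. Schuld, A. Bocharov, K. M. Svore and N. Wiebe, Phys. Rev. A **101**, 032308 (2020).

[2] J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).

[3] L. Banchi, J. Pereira and S. Pirandola, PRX Quantum **2**, 040321 (2021).

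[4] M. C. Caro et al., Nat. Commun. **13**, 4919 (2022).

[5] S. Lloyd, M. Schuld, A. Ijaz, J. Izaac and N. Killoran, arXiv:2001.03622.

[6] T. Hur, I. F. Araujo and D. K. Park, Phys. Rev. A **110**, 022411 (2024).

[7] G. Li, R. Ye, X. Zhao and X. Wang, Concentration of data encoding in parameterized quantum circuits, NeurIPS (2022).

[8] X. Wang, Y. Wang, B. Qi and R. Wu, Limitations of amplitude encoding on quantum classification, arXiv:2503.01545.

[9] F. Wang, X. Xiang, J. Cheng and A. L. Yuille, NormFace, ACM Multimedia (2017).

[10] S. Ben-David, D. Loker, N. Srebro and K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, ICML (2012).

[11] M. Loog and R. P. W. Duin, The dipping phenomenon, S+SSPR (2012).

[12] G. Lo Monaco et al., Triple descent in quantum linear regression, arXiv:2611.00272.

[13] A. Maillard et al., Bayes-optimal learning of an extensive-width neural network from quadratically many samples, NeurIPS (2024).

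[14] V. Erba, E. Troiani, L. Zdeborová and F. Krzakala, The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks (2025).

[15] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

[16] D. Bakry and M. Ledoux, Invent. Math. **123**, 259 (1996).

[17] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

[19] J. A. Tropp, Found. Trends Mach. Learn. **8**, 1 (2015).

[20] Z. D. Bai and Y. Q. Yin, Ann. Probab. **16**, 863 (1988).

[21] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (2001).

[22] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

## Appendix A: Proof of Theorem 1

Write $p(h)$ for the softmax of a score vector $h$. The gradient of the loss of a sample with label $k$ is $p(h)-e_k$. Let $\bar h$ be the projection of $h$ orthogonal to $\mathbf 1$. The loss of a sample depends only on $\bar h$ and is strictly convex in it.

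**Part (a).** Let class $k$ consist of the two vectors
$$x_\pm(t_k)=\sqrt{1-t_k}\,|+\rangle\pm\sqrt{t_k}\,|-\rangle .$$
Their entries are positive for $t_k<1/2$. We first take $t_1=0$ and $t_2=\dots=t_K=\delta$.

By strict convexity, all minimizers have the same centered scores on the data. Composing a minimizer with the Pauli $X$ on the input gives another minimizer, and so does averaging the two. We may therefore assume that the channel first dephases in the basis $|\pm\rangle$.

Let $a$ and $w$ be the score vectors of $|+\rangle$ and $|-\rangle$. Class 1 then has scores $a$, and all other samples have scores
$$s=(1-\delta)a+\delta w .$$
By measuring and preparing, $a$ and $w$ can be chosen independently in the compact set $\mathcal W$ of score vectors of states. The states proportional to $I+\sum_k c_kP_k$, with small $c_k$, show that $\mathcal W$ contains a neighborhood of $0$.

At $\delta=0$ the loss is minimized exactly when $\bar a=0$. By compactness, the minimizers have $\bar a\to0$ as $\delta\to0$. For small $\delta$, the vector $\bar a$ is thus an interior point of the projection of $\mathcal W$, and the gradient in $a$ vanishes:
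$$p(a)+(1-\delta)(K-1)\,p(s)=(1-\delta)\mathbf 1+\delta e_1 .$$
Insert $p(h)=(\mathbf 1+\bar h)/K+O(\|\bar h\|^2)$ and $\bar a=(\bar s-\delta\bar w)/(1-\delta)$, and center both sides. This gives
$$\bar s=\delta\,(\bar e_1+\bar w/K)+O(\|\bar s\|^2+\delta^2).$$
Since $\bar s\to0$, it follows that $\bar s=O(\delta)$. For $k\ne1$ we have $w_k-w_1\le\beta$, so
$$s_1-s_k\ge\delta(1-\beta/K)-O(\delta^2)>0$$
when $\delta$ is small. Fix such a $\delta$.

Now let $t_2,\dots,t_K$ be distinct and tend to $\delta$. The losses converge uniformly on the compact set of channels. Every limit point of minimizers is therefore a minimizer of the problem just treated. Hence the strict inequalities persist for all minimizers once the $t_k$ are close enough to $\delta$.

Finally, consider the scores $h_k(x_\pm(t))=c\,(2t_kt-t_k^2)$. They are affine in $t$, and hence attainable for small $c>0$. They select the $t_k$ nearest to $t$, so they classify the dataset perfectly.

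**Part (b).** Fix a minimizer and a label $j$, and put $u_k=h_j-h_k$. Since $\gamma=\beta/2\ge K/2$, some constant channel has scores $h'_j=-K/2$ and $h'_k=K/2$ for $k\ne j$. Up to a multiple of $\mathbf 1$, the vector $h'-h$ has entry $0$ at $j$ and entries $K+u_k$ elsewhere.

On mixing in this channel, the loss of a sample with label $l$ changes at the rate
$$\sum_{k\ne j}p_k\,(K+u_k)-(K+u_l)\,\mathbb 1(l\ne j).$$
Using $p_j=p_ke^{u_k}$ and $\sum_kp_k=1$, we find
$$\sum_{k\ne j}p_k\,(K+u_k)=K-1-\Gamma,\qquad \Gamma:=\sum_{k\ne j}p_k\,(e^{u_k}-1-u_k)\ge0 .$$
At a minimizer, the sum over $l$ of the average rates is nonnegative. The constants cancel, leaving
$$\sum_{l\ne j}\mathbb E_l[h_l-h_j]\ \ge\ \sum_l\mathbb E_l\,\Gamma .$$

The right side vanishes only if all $K$ scores coincide almost surely, in which case the loss is $\ln K$. To exclude this, choose $k$ such that $B=\rho_k-\frac1K\sum_l\rho_l$ is nonzero. The scores $h_k=c\operatorname{Tr}[B\rho(x)]$, with all other scores zero, are attainable for small $c$. The derivative of their loss at $c=0$ is $-\operatorname{Tr}(B^2)/K<0$. The minimum is therefore below $\ln K$, which proves (3). ∎

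## Appendix B: Proofs of the learning curves

### 1. The limiting law

Let $\mathsf a$ have law $\nu$, and let $\mathsf w$ be a standard semicircular element free from it, in a von Neumann algebra with tracial state $\varphi$. Then $\mathsf q=\lambda\mathsf a+\mathsf w$ has law $\mu$.

We use the following results of Biane [15]. The function $G$ extends continuously to the closed upper half-plane, with $|G|\le1$. The law $\mu$ has the continuous density $-\operatorname{Im}G/\pi$. The map $\omega(z)=z-G(z)$ is injective on the closed half-plane, and
$$G(z)=\int\frac{d\nu_\lambda(a)}{\omega(z)-a}\qquad\text{whenever }\operatorname{Im}\omega(z)>0. \tag{B1}$$
We also use free integration by parts [17]: for every polynomial $F$,
$$\varphi(\mathsf wF(\mathsf q))=\iint\frac{F(t)-F(t')}{t-t'}\,d\mu(t)\,d\mu(t')=2\int F\operatorname{Re}G\,d\mu . \tag{B2}$$
The two outer expressions are continuous in $F\in L^2(\mu)$. With $\mathsf s=\operatorname{sgn}(\mathsf q-m)$, we therefore have
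$$\varphi(\mathsf s)=0,\qquad D=\varphi(\mathsf q\mathsf s),\qquad g=\lambda\,\varphi(\mathsf a\mathsf s). \tag{B3}$$

**Lemma B.1.** *For $\operatorname{Im}z>0$,*
$$\int\log(z-t)\,d\mu(t)=\int\log(\omega(z)-a)\,d\nu_\lambda(a)+\tfrac12G(z)^2. \tag{B4}$$
*Moreover, $\mu$ has a unique median.*

*Proof.* By (B1) and $\omega+G=z$, both sides of (B4) have derivative $G$. Their difference vanishes at infinity, so they agree.

Suppose that $\mu$ has an open interval of medians. There $G$ is real, so $\omega$ maps the interval injectively into $\mathbb R$. Take a point $t$ in it such that $\omega(t)$ is not an atom of $\nu_\lambda$. As $z\to t$, the imaginary part of (B4) gives
$$\nu_\lambda((\omega(t),\infty))=\mu((t,\infty))=\tfrac12 .$$
This holds for uncountably many values of $\omega(t)$, contradicting the uniqueness of the median of $\nu_\lambda$. ∎

### 2. Estimates for the samples

All matrices below are real symmetric. Write $\tau(B)=\operatorname{Tr}B/d$, $|B|_2=\tau(B^2)^{1/2}$ and $B_0=B-\tau(B)I$. Put
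$$R(x)=d\rho(x)-I,\qquad f_B(x)=\tau(BR(x))=\operatorname{Tr}[B\rho(x)]-\tau(B).$$
Note that $|R(x)|_2^2=d-1$. Brackets $\langle\cdot\rangle$ denote averages over the training set. We write $x=\Sigma^{1/2}\xi$, where $\Sigma=I+y\eta A$ and $\xi$ is standard Gaussian.

By (5),
$$\eta=O(\sigma),\qquad d^{-1/2}=O(\sigma),\qquad\sigma\ln d\to0 .$$
Limits and order symbols for random quantities are meant in probability, uniformly over the minimizers.

**Lemma B.2.** *For deterministic $B$ and a sample of class $y$,*
$$f_B(x)=y\eta\,\tau(AB)+\frac{\xi^\top B_0\xi}d+\varepsilon_B,\qquad\|\varepsilon_B\|_{L^2}\le C\sigma d^{-1/2}|B|_2 .$$
*Consequently $\|f_B\|_{L^2}\le C\sigma|B|_2$ and $|\mathbb ER(x)-y\eta A|_2=o(\sigma)$.*

*Proof.* We have $f_B=N/r$, where $N=x^\top B_0x/d$ and $r=\|x\|^2/d$. The means of these two variables are $y\eta\,\tau(AB)$ and $1$.

For fixed $p$, the centered Gaussian form $\xi^\top B'\xi/d-\tau(B')$ has $L^p$ norm at most $C_p\,d^{-1/2}|B'|_2$. Applying this to $B'=\Sigma^{1/2}B_0\Sigma^{1/2}-B_0$ gives
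$$\big\|N-y\eta\,\tau(AB)-\xi^\top B_0\xi/d\big\|_{L^2}\le C\eta\, d^{-1/2}|B|_2 .$$
The same bound gives $\|N\|_{L^4}\le C\sigma|B|_2$ and $\|r-1\|_{L^8}\le Cd^{-1/2}$. For large $d$ we have $r\ge\|\xi\|^2/(2d)$, so $\|1/r\|_{L^8}\le C$. Hölder's inequality then gives $\|N/r-N\|_{L^2}\le C\sigma d^{-1/2}|B|_2$.

The last assertion follows by taking expectations and maximizing over $|B|_2\le1$. ∎

If $\|B\|=O(1)$ and $\tau(B_0^2)\to V$, then diagonalizing $B_0$ and applying Lyapunov's central limit theorem gives
$$\frac{\xi^\top B_0\xi}{d\,\sigma}\Rightarrow\mathcal N(0,V/\kappa^2). \tag{B5}$$

**Lemma B.3.** *We have*
$$\sup_{|B|_2\le1}\langle|f_B|\rangle=O(\sigma),\qquad\sup_{|B|_2\le1}\langle f_B^2\rangle=O(\sigma^2\ln d)=o(\sigma).$$

*Proof.* Let $\epsilon_i$ be independent random signs. By symmetrization and contraction [18], the first supremum has expectation at most
$$C\sigma+2\,\mathbb E\Big|\frac1M\sum_i\epsilon_iR(x_i)\Big|_2\le C\sigma+2\sqrt{d/M}.$$

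The second supremum is the norm of $\frac1M\sum_iR(x_i)\otimes R(x_i)$, acting on symmetric matrices with the inner product $\tau(BB')$. The summands are independent and positive, with norm at most $L=\sigma^2$. By Lemma B.2, their sum has a mean of norm at most $C\sigma^2$. The matrix Chernoff inequality [19, Theorem 5.1.1] bounds the expected norm of such a sum by $e-1$ times the norm of its mean, plus $L\ln(\text{dimension})$. Here the dimension is at most $d^2$. ∎

Define
$$W_\pm=\sqrt{\frac2{dM}}\sum_{i:\,y_i=\pm1}(\xi_i\xi_i^\top-I),\qquad W'=\frac{W_++W_-}{\sqrt2},$$
$$Q=\lambda A+\frac{W_+-W_-}{\sqrt2}=\lambda A+\frac\sigma d\sum_iy_i\,\xi_i\xi_i^\top .$$

**Lemma B.4.** *The norms of $Q$ and $W'$ are $O(1)$. The mixed moments of $(A,Q,W')$ converge to those of $(\mathsf a,\mathsf q,\mathsf w')$, where $\mathsf w'$ is a standard semicircular element free from $\{\mathsf a,\mathsf w\}$. With $Y=\langle yR\rangle$,*
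$$|Y-\sigma Q|_2=o(\sigma),\qquad|\langle R\rangle-\sigma W'|_2=o(\sigma).$$

*Proof.* Since $d/M\to0$, the eigenvalue distributions of $W_\pm$ tend to the standard semicircle law [20], and $\|W_\pm\|\le2+o(1)$ [21]. These two matrices are independent and orthogonally invariant. Hence $A,W_+,W_-$ are asymptotically free [22]. An orthogonal rotation of a free semicircular pair is again such a pair. This proves the first two assertions.

Put $\Delta_i=d\rho(x_i)-\xi_i\xi_i^\top$. The vector $x_i/\|x_i\|-\xi_i/\sqrt d$ tends to zero in $L^4$, so $\mathbb E|\Delta_i|_2^2=o(d)$. By independence, the centered parts of $\langle\Delta\rangle$ and $\langle y\Delta\rangle$ have mean square $o(d/M)$ in the norm $|\cdot|_2$. Finally, Lemma B.2 gives $|\mathbb E\Delta_i-y_i\eta A|_2=o(\sigma)$. ∎

### 3. The minimizer

Since the training set is balanced, $\langle yh\rangle=\tau(YH)$. The identity $\ln(1+e^{-yh})=\ln2-yh/2+\ln\cosh(h/2)$ then gives
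$$\mathcal L_S(H)=\ln2-\tfrac12\tau(YH)+\langle\ln\cosh(h/2)\rangle. \tag{B6}$$

**Lemma B.5.** *Every minimizer $H$ in (1) satisfies*
$$|H-\beta\operatorname{sgn}(Q-m)|_2\to0,\qquad\langle f_H\rangle=o(\sigma),\qquad\tau(H)=2\sigma m+o(\sigma).$$

*Proof.* Put $b=\tau(H)$, so that $h=b+f_H$. The gradient of (B6) is $-\Xi/2$, where
$$\Xi=Y-\langle\tanh(h/2)\,(R+I)\rangle .$$
Optimality over $\|H\|\le\beta$ gives
$$\tau(\Xi H)=\beta\,\tau(|\Xi|). \tag{B7}$$
In particular, $\langle h\tanh(h/2)\rangle\le\tau(YH)=O(\sigma)$. Since $|h|\le\beta$, we get $\langle h^2\rangle\to0$. Lemma B.3 then gives $b\to0$.

*The gradient.* Let $\hat m=\langle\tanh(h/2)\rangle/\sigma$ and $r=\tanh(h/2)-\tanh(b/2)$. Then
$$\Xi=Y-\sigma\hat mI-\tanh(b/2)\,\langle R\rangle-\langle rR\rangle .$$
The third term is $o(\sigma)$ in $|\cdot|_2$, because $b\to0$ and $|\langle R\rangle|_2=O(\sigma)$. Since $|r|\le|f_H|/2$, the Cauchy–Schwarz inequality and Lemma B.3 give
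$$|\langle rR\rangle|_2=\sup_{|B|_2\le1}\langle rf_B\rangle=o(\sigma).$$
Thus $|\Xi/\sigma-(Q-\hat m)|_2\to0$, and (B7) becomes
$$\tau\big((Q-\hat m)H\big)\ge\beta\,\tau(|Q-\hat m|)-o(1). \tag{B8}$$

*The observable.* Work in an eigenbasis of $Q$, with eigenvalues $q_i$. Let $\hat S=\operatorname{sgn}(Q-\hat m)$, taking $\operatorname{sgn}0=1$, and let $e_i=1-\hat S_{ii}H_{ii}/\beta\in[0,2]$. Eq. (B8) says that $\frac1d\sum_i|q_i-\hat m|\,e_i\to0$. For each fixed $\delta>0$, therefore,
$$|H/\beta-\hat S|_2^2\le\frac2d\sum_ie_i\le\frac4d\,\#\{i:|q_i-\hat m|\le\delta\}+o(1).$$
The law $\mu$ has a bounded density, so the eigenvalue distribution function of $Q$ converges uniformly. The right side is thus at most $C\delta+o(1)$, and $|H/\beta-\hat S|_2\to0$.

It follows that $\tau(\hat S)=b/\beta+o(1)\to0$. Since the median is unique, $\hat m\to m$, and the first claim follows.

For each polynomial $F$ we now have
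$$|H/\beta-F(Q)|_2\to\|\operatorname{sgn}(\cdot-m)-F\|_{L^2(\mu)}. \tag{B9}$$
Polynomials are dense in $L^2(\mu)$. Lemma B.4 and (B3) therefore give
$$\tau(HQ)\to\beta D,\quad\lambda\,\tau(HA)\to\beta g,\quad\tau(H^2)\to\beta^2,\quad\tau(HW')\to0. \tag{B10}$$

*The offset.* The last limit gives $\langle f_H\rangle=\tau(H\langle R\rangle)=o(\sigma)$. Expanding $\tanh$ around $b/2$, we obtain
$$\sigma\hat m=\tanh(b/2)+O(|\langle f_H\rangle|)+O(\langle f_H^2\rangle)=\tanh(b/2)+o(\sigma).$$
Since $\hat m\to m$, this yields $b=2\sigma m+o(\sigma)$. ∎

### 4. Proof of Theorem 2

*Losses.* Lemmas B.3 and B.5 give $\langle h^2\rangle=o(\sigma)$. The limit for the training loss follows from (B6), Lemma B.4 and (B10). For a new sample, Lemma B.2 gives $\mathbb E[yh]=\beta\sigma g+o(\sigma)$ and $\mathbb Eh^2=O(\sigma^2)$. The same expansion then gives the prediction loss.

*Prediction accuracy.* Condition on the training set. By Lemmas B.2 and B.5, together with (B5) and (B10), a new sample of class $y$ satisfies
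$$\frac{h(x)}{\beta\sigma}\Rightarrow\mathcal N\Big(\frac{2m}\beta+yg,\ \frac1{\kappa^2}\Big). \tag{B11}$$
Under the stated condition this law has no atom at zero. Hence $\mathrm{acc}_{\mathcal D}\to\Psi(g)$.

*Training accuracy.* Fix a polynomial $F$ and two distinct samples $i,j$ of class $y$. Put $\zeta_l=\xi_l/\sqrt d$ and
$$Q'=Q-\sigma y\,(\zeta_i\zeta_i^\top+\zeta_j\zeta_j^\top).$$
The matrix $Q'$ is independent of both samples. For each fixed $k$, in operator norm,
$$Q^k-Q'^k=\sigma y\sum_{l\in\{i,j\}}\ \sum_{p+p'=k-1}Q'^p\,\zeta_l\zeta_l^\top\,Q'^{p'}+O(\sigma^2).$$
The normalized trace of this difference is $o(\sigma)$. Moreover, $x_i/\|x_i\|-\zeta_i\to0$, and independence gives $\zeta_i^\top Q'^p\zeta_l\to\delta_{il}\int t^p\,d\mu$. With (B2), these facts yield
$$f_{F(Q)}(x_i)=f_{F(Q')}(x_i)+\sigma y\,\varphi(\mathsf wF(\mathsf q))+o(\sigma),$$
and likewise for $j$.

Apply Lemma B.2 and (B5) conditionally on $Q'$. The pair $\big(f_{F(Q)}(x_i),f_{F(Q)}(x_j)\big)/\sigma$ converges in law to two independent normal variables. Their variance is $\operatorname{Var}_\mu(F)/\kappa^2$, and their mean is
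$$y\lambda\,\varphi(\mathsf aF(\mathsf q))+y\,\varphi(\mathsf wF(\mathsf q))=y\int tF(t)\,d\mu(t).$$
The samples of one class are exchangeable. Computing the first two moments of the empirical average of a bounded continuous function shows that the empirical law of $f_{F(Q)}/\sigma$ on that class converges to this normal law.

By the first bound of Lemma B.3,
$$\big\langle|f_H/\beta-f_{F(Q)}|\big\rangle/\sigma\le O(1)\,|H/\beta-F(Q)|_2,$$
where the factor $O(1)$ does not depend on $F$. Use (B9), and let $F\to\operatorname{sgn}(\cdot-m)$ in $L^2(\mu)$. After adding the offset from Lemma B.5, the empirical law of $h/(\beta\sigma)$ on class $y$ converges to the law in (B11), with $D$ in place of $g$. Hence $\mathrm{acc}_S\to\Psi(D)$. ∎

Corollary 1 follows by passing to subsequences on which $d/\sqrt{2M}$ converges in $(0,\infty]$.

### 5. Proof of Proposition 1

For (a), Lemma B.5 gives $h-\langle h\rangle=f_H+o(\sigma)$. This removes the offset from both limit laws.

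For (b), the attainable $H$ are $\beta$ times the real parts of traceless Hermitian unitaries. Thus $\tau(H)=0$ and $h=f_H$. By (B6) and Lemmas B.3 and B.4,
$$\mathcal L_S(H)=\ln2-\tfrac12\sigma\,\tau(QH)+o(\sigma),$$
uniformly over these $H$. Compare a minimizer with $\beta$ times the real reflection that is $+1$ on the top $d/2$ eigenvectors of $Q$ and $-1$ on the others. This gives (B8), with $\hat m$ a median of the eigenvalues of $Q$. Eqs. (B9) and (B10), and then the two limit laws, follow as before with $b=0$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 2

Let $p$ and $p_0$ be the densities of $\mu$ and of the standard semicircle law. On the open interval where the distribution function of $\mu$ lies in $(0,1)$, let $\mathcal T(t)$ be the point at which the semicircle distribution function takes the same value. Then $\mathcal T$ carries $\mu$ to the semicircle law, $\mathcal T(m)=0$, and $\mathcal T'=p/(p_0\circ\mathcal T)$.

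**Lemma C.1.** *If $\lambda>0$ and $\nu\ne\delta_0$, then $0\le\mathcal T'<1$.*

*Proof.* We may assume $p(t)>0$. Write $\omega(t)=u+iv$, so that $v=\pi p(t)$. Let $a$ have law $\nu_\lambda$, and put $\theta=\arctan((a-u)/v)$. Then
$$\arg(\omega-a)=\frac\pi2+\theta,\qquad\frac1{\omega-a}=-\frac{\sin\theta\cos\theta+i\cos^2\theta}v .$$
Eq. (B1) and the relation $t=\omega+G$ give
$$v^2=\mathbb E\cos^2\theta,\qquad t=u-\frac1v\,\mathbb E[\sin\theta\cos\theta]. \tag{C1}$$
In particular, $\frac12\operatorname{Im}G^2=\mathbb E[\sin\theta\cos\theta]$. With $\chi(\theta)=\theta+\sin\theta\cos\theta$, the imaginary part of (B4) therefore reads
$$\pi\,\mu((t,\infty))=\frac\pi2+\mathbb E\,\chi(\theta). \tag{C2}$$

Since $\chi'=2\cos^2\theta>0$, we can define $J$ by $J(\chi(\theta))=\cos^2\theta$. Then
$$J'=-\tan\theta,\qquad J''=-\frac1{2\cos^4\theta}\le-\frac12 .$$
Jensen's inequality for this strongly concave function gives
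$$\pi^2p(t)^2=\mathbb E\,J(\chi)\le J(\mathbb E\chi)-\tfrac14\operatorname{Var}\chi .$$

Eqs. (C1) and (C2) also hold for the semicircle law, for which $\theta$ is deterministic. Comparing points with equal tail masses gives $\pi^2p_0(\mathcal T(t))^2=J(\mathbb E\chi)$. As $J\le1$, we obtain
$$\mathcal T'(t)^2\le1-\tfrac14\operatorname{Var}\chi(\theta). \tag{C3}$$
The variance is positive, because $\nu$ has mean zero and is not $\delta_0$. ∎

**Proof of Theorem 3(a).** By Lemma C.1, $|t-m|>|\mathcal T(t)|$ for $t\ne m$. Writing $(\cdot)_\pm$ for positive and negative parts, we get
$$\int(t-m)_\pm\,d\mu(t)>\varphi(\mathsf w_\pm).$$
Let $\Pi_\pm=(1\pm\mathsf s)/2$. Since these are projections, $\varphi(\pm\mathsf w\Pi_\pm)\le\varphi(\mathsf w_\pm)$. Using (B3) and $\varphi(\mathsf a)=0$, we find
$$\frac{g\mp m}2=\pm\varphi\big((\lambda\mathsf a-m)\Pi_\pm\big)=\int(t-m)_\pm\,d\mu(t)-\varphi(\pm\mathsf w\Pi_\pm)>0 .$$
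Hence $|m|<g$.

**Proof of Theorem 3(b).** The constants below may depend on $\nu$. For $\operatorname{Im}z>0$, the imaginary part of $z=\omega+G$ gives $\int|\omega-a|^{-2}d\nu_\lambda(a)<1$. Hence $|\omega|>1-\lambda$, and (B1) gives
$$z=\omega+1/\omega+O(\lambda).$$
This extends to real $z$ by continuity. Uniformly for $t\in[-1,1]$, we therefore have
$$\omega(t)=\tfrac12\big(t+i\sqrt{4-t^2}\big)+O(\lambda).$$
In particular, $1/2\le v\le1$ and $|u|\le1$ there when $\lambda$ is small. Also $|m|\le\lambda$, since adding an operator moves quantiles by at most its norm.

For $t\in[-1,1]$, the derivative of $\chi(\theta)$ with respect to $a$ is $2\cos^4\theta/v$, which is bounded below on $[-\lambda,\lambda]$. Thus $\operatorname{Var}\chi(\theta)\ge c\lambda^2$. Integrating (C3) gives
$$|t-m|-|\mathcal T(t)|\ge c'\lambda^2\min\{|t-m|,\tfrac12\}.$$
Since $p\le1/\pi$, it follows that
$$g=D-\varphi(\mathsf w\mathsf s)\ge D-\varphi(|\mathsf w|)\ge c''\lambda^2 .$$

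At $t=m$, Eq. (C2) gives $\mathbb E\chi(\theta)=0$. This forces $|u|\le\lambda$, and hence $|\theta|\le4\lambda$. Since $\chi(\theta)=2\theta+O(\lambda^3)$, we get $\mathbb E\theta=O(\lambda^3)$. The identity $0=\mathbb Ea=u+v\,\mathbb E\tan\theta$ then gives $u=O(\lambda^3)$, and (C1) gives $m=O(\lambda^3)$. Therefore $\beta_c=2|m|/g=O(\lambda)$.

**Proof of Theorem 3(c).** Put $D_\nu=\int|a-m_\nu|\,d\nu(a)>0$. Since $\|\mathsf w\|=2$, we have $|m-\lambda m_\nu|\le2$. The formula $D=\min_c\varphi(|\mathsf q-c|)$ gives $|D-\lambda D_\nu|\le\varphi(|\mathsf w|)$, and (B3) gives $|D-g|\le\varphi(|\mathsf w|)$. These three bounds prove both limits.

If an endpoint of the support carries more than half of the mass, that endpoint is $m_\nu$. Then $a-m_\nu$ has a fixed sign. Since $\nu$ has mean zero, $D_\nu=|m_\nu|$. ∎

**Proof of Corollary 2.** Here $\nu=\frac34\delta_{-1/3}+\frac14\delta_1$, $\lambda=\sqrt c$ and $\kappa=\infty$.

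As $c\to0$, Theorem 3(b) gives $2|m|/g\to0$. Also $2|m|/D\to0$, because $m\to0$ and $D\ge8/(3\pi)$. As $c\to\infty$, both ratios tend to $2$ by Theorem 3(c). Both are always less than $2$: the first by Theorem 3(a), and the second because $|m|=|\int(t-m)\,d\mu|<D$. Theorem 2, with $\beta=\sqrt2$ and with $\beta=2$, now gives the table.

The limit of $(\ln2-\mathcal L_{\mathcal D})/\eta$ is $\frac\beta2\varphi(\mathsf a\mathsf s_\lambda)$, where the subscript records the dependence of $\mathsf s$ on $\lambda$. The element $\mathsf s_\lambda$ maximizes $\varphi((\lambda\mathsf a+\mathsf w)\mathsf s)$ over self-adjoint contractions $\mathsf s$ of trace zero. Adding the optimality inequalities for $\lambda$ and $\lambda'$ gives
$$(\lambda'-\lambda)\,\big[\varphi(\mathsf a\mathsf s_{\lambda'})-\varphi(\mathsf a\mathsf s_\lambda)\big]\ge0 .$$
The limit is therefore nondecreasing in $c$. ∎
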